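# Minimax Regret for Reinforcement Learning with Lookahead of Any Depth via Post-Decision Value Iteration

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study episodic reinforcement learning with $S$ states, $A$ actions, horizon $H$ and $K$ episodes. Before each action, the learner sees the realized rewards and transitions along all possible continuations of length $\ell$. Outcomes are independent across states and steps, and regret is measured against the best unrestricted $\ell$-step lookahead policy. With $N=H-\ell+1$, we prove that the minimax regret is $\min\{NK,\sqrt{N^3SK}\}$ up to logarithmic factors. The upper bound holds for every depth and every $K$. It has no lower-order term and no dependence on $A$, although the learner's information state ranges over a continuum. The matching lower bound holds whenever $N\ge 8$ and $S$ and $A$ are at least polylogarithmic in $\ell$. Its proof uses iterated polynomial fingerprints to hold the learner to its decisions in an environment with far fewer than $\ell$ states.**

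## I. INTRODUCTION

The minimax regret of tabular episodic reinforcement learning is $\min\{HK,\sqrt{H^3SAK}\}$ up to logarithms [1]–[3]. In routing, storage control and trading, however, the agent sees part of the future before acting, and a good policy must use this information. Merlis [4] gave regret bounds for one step of lookahead. With two or more steps, exact planning is already NP-hard in discounted problems [5], and three approaches to learning are available.

The first restricts the benchmark to policies that consume the lookahead in batches [6], [7]. For adaptive batches, Merlis [7] obtains the tight rate $\widetilde O(\sqrt{H^3SK})$ at $\ell=1$. His bound grows with $\ell$, and he leaves open whether that dependence is tight. The second approach fixes the depth. For discounted problems with transition lookahead, Pla et al. [8] give an algorithm that runs in polynomial time for fixed $\ell$, with a leading regret term comparable to the classical one. The third treats an episode as adaptive probing of independent random variables [9]. The general bound there grows with the support size, which here is exponential in $A$ or infinite.

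These results leave a basic question open: what is the minimax regret against the best lookahead policy, as a function of the depth? There are three obstacles.

- **An Infinite Information State.** The optimal action depends on a whole window of revealed outcomes. The same window may never recur, and concentration cannot hold uniformly over windows.
- **Data Selected by the Learner.** One Bellman backup combines samples from many states. The sample sizes depend on earlier value estimates, and hence on the samples themselves.
- **Hard Instances for a Far-Sighted Learner.** A mistake is costly only if it cannot be undone during the $\ell$ steps in which its consequence is visible. The direct construction stores each pending decision in its own state, and so needs about $\ell$ states.

We resolve the question up to logarithms. For the upper bound, we average the newest layer of outcomes out of the Bellman equation. Only $S$ values of the remaining state are then under the learner's control, so estimation errors need to be small only on average over windows. For the lower bound, we show that polylogarithmically many states suffice to make a decision binding at every step. Thus the depth affects the minimax rate only through $H-\ell+1$.

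## II. SYSTEM MODEL

This section specifies the environment, the observations and the learning objective.

### A. Environment

A *node* is a pair $(h,s)\in[H]\times[S]$. In each episode, node $(h,s)$ draws a *menu*
$$\omega_{h,s}\in([0,1]\times[S])^A$$
from an unknown law $P_{h,s}$. The menu lists the reward and the next state of each action. We call $\omega_h=(\omega_{h,s})_s$ a *layer* and write $P_h$ for its law.

*Assumption 1:* Menus are independent across nodes and episodes. Initial states are drawn independently from a fixed distribution.

The entries within one menu may be arbitrarily dependent, and rewards may be continuous.

### B. Lookahead Policies and Regret

Fix $1\le\ell\le H$ and put
$$N=H-\ell+1,\qquad L=\min\{\ell,N\}.$$

*Definition 1 (Lookahead Policy):* At node $(h,s_h)$, the agent sees the menu of every node in layers $h,\dots,\min\{h+\ell-1,H\}$ that is reachable from $(h,s_h)$ under the realized menus. A lookahead policy chooses $a_h$ from everything seen so far.

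Let $V^*$ be the largest expected return of a lookahead policy that knows the laws. A learner knows $S,A,H,\ell,K$ and collects rewards $r_h^k$. Its regret is
$$\mathrm{Reg}(K)=KV^*-\mathbb E\sum_{k=1}^K\sum_{h=1}^H r_h^k .$$

*Problem 1 (Minimax Regret):* Determine $\mathcal R^*$, the infimum over learners of the supremum of $\mathrm{Reg}(K)$ over environments satisfying Assumption 1.

## III. POST-DECISION FORMULATION

In this section we rewrite an episode as a problem with $N$ stages.

### A. Post-Decision States

For $0\le t\le N$, define
$$x_t=(s_{t+1},w_t),\qquad w_t=(\omega_{t+1},\dots,\omega_{t+\ell-1}).$$
The window $w_t$ contains *all* menus of its layers, including unseen ones. Its law therefore does not depend on the policy.

For $x=(s,w)$, call a node of the window *live* if it is reachable from $s$. Let $\phi(x)$ be the largest reward of a path from $s$ through $w$. Let the *frontier* $F(x)\subseteq[S]$ be the set of states at which such paths end. If $\ell=1$, then $\phi=0$ and $F(x)=\{s\}$.

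At stage $t<N$, the layer $\xi=\omega_{t+\ell}$ is appended to the window, and the agent takes an action $a$ with reward $r$. The next state is $x^+=(s^+,w^+)$, where $w^+$ is $(w,\xi)$ without its first layer. Using $\phi$ as a shaping potential [10], set
$$c(x,\xi,a)=r+\phi(x^+)-\phi(x),\qquad 
\mathcal TU(x,\xi)=\max_a\{c(x,\xi,a)+U(x^+)\}.$$
We write $c_t$ for the shaped reward at stage $t$, and $Pf$ for $\int f\,dP$.

### B. Reduced Bellman Equation

Averaging an independent exogenous state out of the Bellman equation is the reduction of Lau and Cui [11, Lemma 1]; see also [4], [12]. We apply it to the newest layer.

*Lemma 1 (Reduced Bellman Equation):* Define $U_N=0$ and
$$U_t(x)=P_{t+\ell}\,\mathcal TU_{t+1}(x,\cdot).\tag{1}$$

(a) We have $c\le1$, $\max_a c\ge0$ and $0\le U_t\le N-t$.

(b) A policy that follows a best visible path during the last $\ell-1$ steps has return $\phi(x_0)+\sum_{t<N}c_t$. Moreover, $V^*=\mathbb E[\phi(x_0)+U_0(x_0)]$.

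(c) Call a function of $x$ *local* if it depends only on $s$ and the live menus. If $U$ is local, then $\mathcal TU(x,\xi)$ and the quantities maximized in it depend only on $s$, the live menus and $(\xi_v)_{v\in F(x)}$. In particular, each $U_t$ is local.

*Proof:* See Appendix A. ∎

## IV. A LEARNING ALGORITHM FOR EVERY DEPTH

We now give an empirical version of (1) and bound its regret.

### A. Optimistic Post-Decision Value Iteration

A *source* is a pair $u=(t,v)$ with $0\le t<N$ and $v\in[S]$. Its law is $P_u=P_{t+\ell,v}$. It is *probed* in an episode if $v\in F(x_t)$, in which case its menu is observed. Put
$$n=NS,\qquad J=\lfloor\log_2K\rfloor+1,\qquad \iota=\ln(3n^2JSK),$$
$$\gamma=\frac1N\sqrt{\frac{nJ\iota}{K}},\qquad \lambda=\frac{\iota}{\gamma},\qquad M=SN^4K.$$

Split the observations of each source into consecutive batches of sizes $1,2,4,\dots$. Let $\widehat P_u$ be the empirical law of the latest complete batch, and let $m_u$ be its size. Before any observation, let $\widehat P_u$ be a fixed point mass and $m_u=1$. Set
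$$\widehat P_t=\bigotimes_{v}\widehat P_{(t,v)},\qquad b_t(x)=\sum_{v\in F(x)}\frac{\lambda}{m_{(t,v)}}.$$
The optimistic values are $\overline U_N=0$ and
$$\overline U_t(x)=\min\big\{N-t,\ \widehat P_t\,\mathcal T\overline U_{t+1}(x,\cdot)+b_t(x)\big\}.\tag{2}$$

---

**Algorithm 1: Optimistic Post-Decision Value Iteration**

If $K<900\,nJ\iota$, maximize $c$ at every stage and finish along a best visible path. Otherwise do the following in each episode.

· Step 1 (**Sampling**): For each $t$, draw $M$ independent layers from $\widehat P_t$. Let $\widetilde P_t$ be their empirical law.

· Step 2 (**Planning**): Define $\widetilde U_t$ by (2), with $\widetilde P_t$ in place of $\widehat P_t$.

· Step 3 (**Acting**): At stage $t$, maximize $c(x_t,\xi,a)+\widetilde U_{t+1}(x^+)$. After stage $N-1$, follow a best visible path.

· Step 4 (**Updating**): Record the menus of all probed sources.

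---

By Lemma 1(c) and induction, $\overline U_t$ and $\widetilde U_t$ are local. Hence Step 3 uses only visible information.

*Remark 1 (Earlier Techniques):* Bonuses proportional to inverse counts, analyzed through approximate optimism, are due to Lee and Oh [13]. Doubling batches and the counting of their schedules are due to Zhang et al. [3]. Steps 1 and 2 are sampled planning in the manner of [14] and [8]. We add the treatment of errors on average over windows, and a lower envelope that gives approximate optimism for all sample sizes at once.

### B. Regret Analysis

*Theorem 1 (Upper Bound):* For all $S,A,H,\ell,K$, Algorithm 1 satisfies
$$\mathrm{Reg}(K)\le\min\Big\{NK,\ 30\sqrt{N^3SK\,J\iota}\Big\}.$$
Each decision takes $M^{\ell}\,\mathrm{poly}(S,A,H)$ arithmetic operations.

*Proof:* See Appendix B. ∎

## V. MATCHING LOWER BOUNDS

We first treat environments with many states, and then environments with few.

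### A. Many States

*Theorem 2 (Lower Bound for $S\gtrsim L$):* If $N\ge8$, $A\ge2$ and $S\ge2L+10$, then
$$\mathcal R^*\ge\tfrac1{768}\min\{NK,\sqrt{N^3SK}\}.$$

*Proof:* See Appendix C. ∎

### B. Few States

The set of states reachable in a fixed future layer can shrink at most $S-1$ times. One might therefore expect few decisions to matter when $S\ll\ell$, and learning to be easier. To refute this, we store a short fingerprint of the *time* at which a decision was made. We iterate the classical polynomial test for equality [15] along a binary tree of times.

*Definition 2 (Tokens):* Let $B=2^\kappa$ and let $q$ be prime. A token is a pair $(p,g)$, where $p\in\{0,\dots,\kappa\}$ is its level and $g\in\mathbb F_q[X]$. A token created at time $i\in[B]$ equals $(0,(i\bmod2)X^2)$. At each later time $\tau$, if $p<\kappa$ and $\tau\equiv p+1\pmod{2^{p+1}}$, it receives a *key* $\rho\in\mathbb F_q$ and becomes
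$$\big(p+1,\ \rho+g(\rho)X+bX^2\big),\qquad b=\frac{\tau-p-1}{2^{p+1}}\bmod 2 .$$
At all other times it is unchanged.

There are at most $2(\kappa+1)q^2$ tokens. The update uses the current time, but not the creation time.

*Lemma 2 (Fingerprints):* Every token reaches level $\kappa$ at time $B+\kappa$. Suppose nature creates a token at time $i$ and uses independent uniform keys. An agent sees nature's move at each time just before making its own, and chooses its own creation time and keys.

(a) By creating its token at time $i$, the agent can make the final tokens equal.

(b) Under any strategy, the probability that it creates its token at another time and the final tokens are equal is at most $2\kappa/q$.

*Proof:* See Appendix D. ∎

*Theorem 3 (Lower Bound for Every Depth):* There are absolute constants $C,c_0>0$ such that, if $N\ge8$, $S\ge C\ln^3(eL)$ and $A\ge C\ln(eL)$, then
$$\mathcal R^*\ge\frac{c_0}{\ln^{7/2}(eL)}\min\{NK,\sqrt{N^3SK}\}.$$

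*Proof:* See Appendix D. ∎

*Remark 2 (Comparing the Tokens):* In our construction, the learner's paths merge before they reach nature's random nodes, so no state holds both tokens. The comparison is made through timing. Nature's token determines when a coin becomes visible, and the learner's token determines when it can withdraw on better terms.

Theorems 1–3 together solve Problem 1.

*Corollary 1 (Minimax Regret):* Under the hypotheses of Theorem 2 or Theorem 3,
$$\mathcal R^*=\widetilde\Theta\Big(\min\big\{(H-\ell+1)K,\ \sqrt{(H-\ell+1)^3SK}\big\}\Big).$$

## VI. COMPARISONS AND DISCUSSION

Under Assumption 1, Theorem 1 improves on [7] in two ways. The bound does not grow with $\ell$, and the benchmark is the best of all lookahead policies. Compared with the fixed-depth discounted result of [8], our finite-horizon result is uniform in the depth, has no lower-order term, and is matched by lower bounds at each depth. Compared with the general bound of [9], it does not depend on the supports of the menus. Both of our hard families have known deterministic rewards, so the lower bounds also hold for pure transition lookahead.

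The results have the following limits. The model of [7] allows dependence between states of the same layer, which Theorem 1 does not cover. We also do not determine the regret of learners that must themselves act in batches. Our running time is polynomial only for fixed $\ell$. Finally, the lower bounds exclude $N<8$ and very small $S$ or $A$. Some restriction of this kind is necessary, since the regret is zero if $N$, $S$ or $A$ equals one.

## VII. SUMMARY

We determined, up to logarithms, the minimax regret of reinforcement learning with $\ell$-step lookahead and independent outcomes. An optimistic iteration of the reduced Bellman equation attains $\widetilde O(\sqrt{(H-\ell+1)^3SK})$ for every number of episodes. A fingerprint construction shows that this rate cannot be improved, even when the depth far exceeds the number of states.

## APPENDIX A: PROOF OF LEMMA 1

(a) The quantity $\max_a\{r+\phi(x^+)\}$ is the best reward from $s$ through the $\ell$ layers $(w,\xi)$. It lies in $[\phi(x),\phi(x)+1]$. This gives the bounds on $c$, and those on $U_t$ follow by induction.

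(c) The functions $\phi$ and $F$ are local. The current node, and every live node of any successor $x^+$, is either live for $x$ or a frontier node in the new layer. This proves the first claim. Integrating over $\xi$ and using induction proves the second.

(b) Telescoping gives
$$\sum_{h\le N}r_h+\phi(x_N)=\phi(x_0)+\sum_{t<N}c_t.$$
The last $\ell-1$ steps earn at most $\phi(x_N)$, and a visible path attains this. The layer $\omega_{t+\ell}$ is independent of the history up to $x_t$. Hence every policy satisfies
$$\mathbb E[c_t+U_{t+1}(x_{t+1})\mid\text{history up to }x_t]\le U_t(x_t).$$
Equality holds for the greedy policy, which is a lookahead policy by (c). Summing over $t$ proves the claim. ∎

## APPENDIX B: PROOF OF THEOREM 1

Every window needed in Step 3 consists of a possibly empty suffix of the observed window, followed by sampled layers. There are at most $M^{\ell-1}$ such windows per stage, and each backup averages $M$ terms. This gives the running time.

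If $K<900\,nJ\iota$, the algorithm has $c_t\ge0$. Its regret is then at most $NK$, which is the smaller term in the theorem. We now assume $K\ge900\,nJ\iota$, so that the other term is the smaller, $\gamma\le1/(4N)$ and $\lambda\ge N$.

### 1) Preliminaries

Give each source an independent *tape* of $2^J-1$ i.i.d. menus, divided into batches $j=0,\dots,J-1$ of sizes $2^j$. A probed source reads its next unread entry. All other menus are drawn separately.

The frontier is determined before its layer is drawn. So, given the interaction so far, every new layer has its correct product law. Let $\mathcal H_k$ be the history before episode $k$. The full array of menus in episode $k$ is then independent of $\mathcal H_k$, the initial state and the samples of Step 1.

Let $\nu\in\{0,\dots,J\}^n$ count the completed batches of each source, and let $\nu^k$ be its value in episode $k$. For fixed $\nu$, the solution $\overline U^\nu$ of (2) is a function of the tapes. Batch $j$ is in use during at most $2^{j+1}$ probes of its source, and $\nu_u=0$ during at most one probe. Therefore
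$$\sum_{k,t}b_t(x_t^k)\le\lambda n(2J+1)\le 3nJ\iota/\gamma.\tag{3}$$

Order the sources lexicographically. For $u=(t,v)$, write $z=(w,\xi_1,\dots,\xi_{v-1})$, and let $P(dz)$ be its true law. Let $\widehat P_{u,j}$ be the empirical law of batch $j$. For a function $f$ of one menu, define
$$Y_{u,j}(f)=\gamma2^j\big(\widehat P_{u,j}f-P_uf-\gamma\operatorname{Var}_{P_u}f\big).$$
Suppose $f$ is independent of that batch and takes values in an interval of length $N$. Applying $e^y\le1+y+y^2$, valid for $y\le1$, to each sample gives
$$\mathbb E\big[e^{Y_{u,j}(f)}\mid f\big]\le1.\tag{4}$$

We also need a form of the total-variance argument of [1].

*Lemma 3:* Let $X_0,\dots,X_I\in[0,N]$ be adapted. Suppose that
$$X_{i-1}-\mathbb E_{i-1}X_i\le\gamma\operatorname{Var}_{i-1}X_i+e_i+a_i,$$
where $e_i\ge0$ and $a_i$ are predictable, and $\mathbb E\sum_i\max\{a_i,0\}\le N$. Then
$$\mathbb E\Big[X_0-X_I-\sum_ia_i\Big]\le6\gamma N^2+2\,\mathbb E\sum_ie_i .$$

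*Proof:* Put $\mathcal V=\mathbb E\sum_i\operatorname{Var}_{i-1}X_i$ and $\mathcal E=\mathbb E\sum_ie_i$. Then
$$\mathcal V=\mathbb E[X_I^2-X_0^2]+\mathbb E\sum_i\big(X_{i-1}^2-(\mathbb E_{i-1}X_i)^2\big)\le N^2+2N(\gamma\mathcal V+\mathcal E+N).$$
Since $2N\gamma\le1/2$, we get $\mathcal V\le6N^2+4N\mathcal E$. Summing the hypothesis bounds the desired expectation by $\gamma\mathcal V+\mathcal E\le 6\gamma N^2+2\mathcal E$. ∎

### 2) Planning error

Condition on $\mathcal H_k$ and let $d_t(w)=\max_s|\widetilde U_t(s,w)-\overline U_t(s,w)|$. Since $w^+$ depends only on $(w,\xi)$,
$$d_t(w)\le\max_s\big|(\widetilde P_t-\widehat P_t)\mathcal T\overline U_{t+1}((s,w),\cdot)\big|+\int d_{t+1}(w^+)\,\widetilde P_t(d\xi).$$
Each of the $S$ differences is centered, with variance at most $N^2/(4M)$. The first term therefore has mean at most $\frac N2\sqrt{S/M}$. The samples defining $\widetilde P_t$ are independent of the function $d_{t+1}$. Backward induction gives
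$$\mathbb E\,d_t(w)\le\tfrac12N^2\sqrt{S/M}\quad\text{for every fixed }w.$$

Define the action error
$$\delta_t=\mathcal T\overline U_{t+1}(x_t,\omega_{t+\ell})-c_t-\overline U_{t+1}(x_{t+1}).$$
It satisfies $0\le\delta_t\le2d_{t+1}(w_{t+1})$. The real window is independent of the planning samples, so
$$\mathbb E\sum_{k,t}\delta_t^k\le KN^3\sqrt{S/M}=N\sqrt K.\tag{5}$$

### 3) Approximate optimism for all sample sizes

We construct one function below every $\overline U^\nu$. Set $\underline U_N=0$. Given $\underline U_{t+1}$, put
$$\Psi_{t,S}(x,\xi)=\mathcal T\underline U_{t+1}(x,\xi).$$
Eliminate $\xi_S,\dots,\xi_1$ in turn. For $v\in F(x)$, let
$$\Psi_{t,v-1}(x,\xi_{<v})=\min\Big\{N-t,\ \min_{0\le j<J}\big[\widehat P_{(t,v),j}\Psi_{t,v}(x,\xi_{<v},\cdot)+\lambda2^{-j}\big]\Big\}.$$
For $v\notin F(x)$, locality shows that $\Psi_{t,v}$ does not depend on $\xi_v$, and we put $\Psi_{t,v-1}=\Psi_{t,v}$. Finally, $\underline U_t=\Psi_{t,0}$, which is again local. All these functions lie in $[0,N-t]$.

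We claim that $\underline U_t\le\overline U_t^\nu$ for all $\nu$, by backward induction. If some frontier source has $\nu_u=0$, then $\overline U_t^\nu(x)=N-t$, because $\lambda\ge N$. Otherwise, bound each inner minimum by the batch that $\nu$ selects, and use the induction hypothesis.

For $u=(t,v)$ and fixed $(s,z)$, the function $f_{s,z}=\Psi_{t,v}(s,z,\cdot)$ depends only on tapes of sources after $u$. Put
$$\eta_u(z)=\gamma^{-1}\sum_{j,s}\exp\big(Y_{u,j}(-f_{s,z})-\iota\big),\qquad 
\Theta=\sum_u\int\eta_u(z)\,P(dz).$$
By (4),
$$\mathbb E\Theta\le nJSe^{-\iota}/\gamma\le1/(\gamma K).$$
For $f=f_{s,z}$, the definition of $Y$ gives
$$\widehat P_{u,j}f+\lambda2^{-j}=P_uf-\gamma\operatorname{Var}_{P_u}f-\frac{Y_{u,j}(-f)-\iota}{\gamma2^j}.$$
Using $y\le e^y$ and $P_uf\le N-t$, we obtain
$$\Psi_{t,v-1}(s,z)\ge P_uf-\gamma\operatorname{Var}_{P_u}f-\eta_u(z).\tag{6}$$
This also holds when $v\notin F(x)$, since $f$ is then constant.

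Now fix the tapes. Run the optimal policy on a fresh episode, exposing each new layer one menu at a time. Apply Lemma 3 to $N$ minus the successive values
$$\Psi_{0,0},\dots,\Psi_{0,S},\ \Psi_{1,0},\dots,\Psi_{N-1,S},\ \underline U_N .$$
At a menu step, (6) gives the hypothesis with $e_i=\eta_u(z)$ and $a_i=0$. At an action step, $\Psi_{t,S}\ge c_t+\underline U_{t+1}(x_{t+1})$ gives it with $e_i=0$ and $a_i=-c_t$. Also,
$$\mathbb E\sum_t\max\{-c_t,0\}\le\mathbb E\sum_t(1-c_t)=N-\mathbb EU_0(x_0)\le N.$$
Lemma 3 shows that the average of $U_0-\underline U_0$ over a fresh $x_0$ is at most $6\gamma N^2+2\Theta$.

The same bound holds for $U_0-\overline U_0^{\nu^k}$. The function $\overline U_0^{\nu^k}$ is $\mathcal H_k$-measurable, and $x_0^k$ is independent of $\mathcal H_k$. Hence
$$\sum_k\mathbb E\big[U_0(x_0^k)-\overline U_0^{\nu^k}(x_0^k)\big]\le6\gamma N^2K+2/\gamma.\tag{7}$$

### 4) Errors along the learner's trajectory

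For $u=(t,v)$, let $f_u^\nu(s,z,\xi_v)$ be $\mathcal T\overline U_{t+1}^\nu((s,w),\xi)$ with $\xi_{v+1},\dots,\xi_S$ integrated against the empirical laws selected by $\nu$. For fixed $\nu$, this function depends only on tapes of sources after $u$.

In episode $k$, let $X_{t,v}$ be the realized value of $f_{(t,v)}^{\nu^k}$, and let $X_{t,0}=\widehat P_t\mathcal T\overline U_{t+1}(x_t,\cdot)$. Concatenate over $t$ the sequences
$$\overline U_t(x_t),\ X_{t,0},\ X_{t,1},\dots,X_{t,S},\ \overline U_{t+1}(x_{t+1}).$$
The first step decreases the value by at most $b_t(x_t)$. The last decreases it by $c_t+\delta_t$.

At the step for source $u$, write $f=f_u^{\nu^k}(s,z,\cdot)$ at the realized $(s,z)$. The preceding value is $\widehat P_uf$. By Assumption 1, the next value has conditional mean $P_uf$ and conditional variance $\operatorname{Var}_{P_u}f$. The expected decrease is thus at most $\gamma\operatorname{Var}_{P_u}f+e_u^k$, where

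- $e_u^k=0$ if $u$ is not probed, since $f$ is then constant;
- $e_u^k=N$ if $u$ is probed and $\nu_u^k=0$;
- $e_u^k=\max\{Y_{u,j}(f),0\}/(\gamma2^j)$ if $u$ is probed and batch $j$ is in use.

Apply Lemma 3 with $a_i=c_t$ at the action steps and $a_i=0$ elsewhere. This gives
$$\sum_k\mathbb E\Big[\overline U_0^{\nu^k}(x_0^k)-\sum_tc_t^k\Big]\le6\gamma N^2K+2\,\mathbb E\Big[\sum_{k,t}\big(b_t(x_t^k)+\delta_t^k\big)+\sum_{k,u}e_u^k\Big].\tag{8}$$

### 5) Summing the errors

Define
$$I_{u,j}^\nu=\sum_s\int\exp\big(Y_{u,j}(f_u^\nu(s,z,\cdot))\big)\,P(dz).$$
By (4), its conditional mean given the later tapes is at most $S$.

A *chain* $\Pi$ is a sequence of count vectors leading from $0$ to $(J,\dots,J)$ by unit increments. Each chain has $nJ+1$ vectors, and there are at most $n^{nJ}$ chains. For a fixed chain, put
$$Z_{u,j}^\Pi=\ln\Big(1+\sum_{\nu\in\Pi}I_{u,j}^\nu\Big).$$
Given the tapes after $u$, the variables $(Z_{u,j}^\Pi)_j$ depend on disjoint batches, so they are independent. Each $e^{Z_{u,j}^\Pi}$ has conditional mean at most $1+(nJ+1)S\le3nJS$. Integrating out the tapes from the earliest source to the latest gives
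$$\mathbb E\exp\sum_{u,j}Z_{u,j}^\Pi\le(3nJS)^{nJ}.$$
Summing over chains and applying Jensen's inequality,
$$\mathbb E\max_\Pi\sum_{u,j}Z_{u,j}^\Pi\le nJ\ln(3n^2JS).\tag{9}$$

Suppose batch $j$ of source $u$ is in use in episode $k$. Let $Y=Y_{u,j}(f)$ be the realized deviation from part 4, and let $Z=\ln(1+I_{u,j}^{\nu^k})$. Then
$$\max\{Y,0\}\le Z+\ln K+e^{Y-Z}/K.\tag{10}$$
The variable $Z$ is $\mathcal H_k$-measurable. Given $\mathcal H_k$, the realized $z$ has law $P(dz)$. Bounding the term for the realized $s$ by the sum over all $s$ gives
$$\mathbb E[e^{Y-Z}\mid\mathcal H_k]\le1.$$

The vectors $\nu^1\le\nu^2\le\cdots$ lie on some chain $\Pi$, and for that chain $Z\le Z_{u,j}^\Pi$. Each batch $j$ is in use during at most $2^{j+1}$ probes. Therefore (9) and (10) imply
$$\mathbb E\sum_{k,u}e_u^k\le nN+\frac{2nJ\iota+n}{\gamma}\le\frac{13\,nJ\iota}{4\gamma}.\tag{11}$$

By Lemma 1(b), the regret is the sum of the left sides of (7) and (8). Substituting (3), (5) and (11),
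$$\mathrm{Reg}(K)\le12\gamma N^2K+\frac{15\,nJ\iota}{\gamma}+2N\sqrt K\le30N\sqrt{nJ\iota K}.$$
Since $n=NS$, this proves the theorem. ∎

## APPENDIX C: PROOF OF THEOREM 2

Both lower bounds use the following form of Assouad's method [16].

*Lemma 4:* Consider environments indexed by $\theta\in\{0,1\}^d$, and let $\varepsilon=\frac12\min\{1,\sqrt{d/K}\}$. Suppose the following hold.

(i) Each episode has a *record* that determines everything the learner can observe in it. Records are i.i.d. and unaffected by the learner. Flipping one coordinate of $\theta$ changes the law of a record by Kullback–Leibler divergence at most $3\varepsilon^2/(2d)$.

(ii) For each coordinate $\alpha$ there is an event $C_\alpha$ of the record, whose probability is at least $1/(4d)$ and does not depend on $\theta$. On $C_\alpha$, the learner makes a guess of $\theta_\alpha$. The guess uses only private randomness, earlier records, and current data whose law given $C_\alpha$ does not depend on $\theta$.

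(iii) The regret of each episode is at least $\Delta\sum_\alpha\Pr(C_\alpha,\ \text{guess}\ne\theta_\alpha)$.

Then $\mathrm{Reg}(K)\ge K\Delta/16$ for some $\theta$.

*Proof:* Given $C_\alpha$, the laws of the data under the two values of $\theta_\alpha$ have divergence at most $3K\varepsilon^2/(2d)\le3/8$. By Pinsker's inequality, their total variation distance is below $1/2$. For uniform $\theta$, the guess is therefore wrong with conditional probability at least $1/4$. Sum over coordinates and episodes. ∎

To verify (i), we use the fact that the Bernoulli laws with means $(1\pm\varepsilon)/2$ have divergence
$$\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon^2\qquad(\varepsilon\le1/2).$$

In both constructions, let $R=\lfloor N/2\rfloor\ge N/3$. An absorbing state of *rate* $r$ pays $r$ in each of the last $R$ layers. There are no other rewards. Unneeded actions duplicate existing ones, and unneeded states are unreachable.

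*The environment.* Let $B=\lfloor N/4\rfloor$, $S'=\lceil S/2\rceil$ and $d=BS'\ge NS/16$. The agent starts in a waiting state. At each layer $i\le B$, that state sends it to a choice state with probability $1/(2B)$, whatever the action. Otherwise the agent keeps waiting.

At the choice state in layer $i+1$, the safe action leads to rate $1/2$. The risky action leads through a deterministic tunnel in layers $i+2,\dots,i+\ell$, and then to a uniformly random leaf $j\in[S']$ in layer $i+\ell+1$. For $\ell=1$ the tunnel is empty. The leaf leads to rate $1$ with probability $(1+\varepsilon)/2$ if $\theta_{i,j}=1$, and with probability $(1-\varepsilon)/2$ if $\theta_{i,j}=0$. Otherwise it leads to rate $0$.

At most $L$ tunnels meet any layer, so $5+L+S'\le S$ states suffice. Since $B+2\le N-R$, absorption occurs by the first paying layer.

*The regret.* The record consists of the diversion time $i$, the leaf $j$ and the outcome at that leaf, or else the fact that no diversion occurs. Let $C_{i,j}$ be the event that the time is $i$ and the leaf is $j$. Its probability lies in $[1/(4d),1/(2d)]$, which gives (i).

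At the choice state, the leaf's menu is one layer beyond view. The action is thus a guess as in (ii), and a wrong guess costs $\Delta=R\varepsilon/2$. Lemma 4 gives
$$\mathcal R^*\ge\frac{KR\varepsilon}{32}\ge\frac1{768}\min\{NK,\sqrt{N^3SK}\}.\qquad∎$$

## APPENDIX D: PROOFS OF LEMMA 2 AND THEOREM 3

### 1) Proof of Lemma 2

By induction, a token created at time $i$ enters level $p$ at time
$$T_p(i)=2^p\lceil i/2^p\rceil+p,$$
and its $X^2$ coefficient at that level is $\lceil i/2^p\rceil\bmod2$. In particular, $T_\kappa(i)=B+\kappa$. For (a), the agent copies nature's keys.

For (b), let $\rho_p$ be nature's key at time $T_p(i)$. Call level $p$ *bad* if, just before that time, the two sides hold level-$(p-1)$ tokens with distinct polynomials, and these polynomials agree at $\rho_p$. Both polynomials are fixed before $\rho_p$ is revealed, and they have degree at most two. So some level is bad with probability at most $2\kappa/q$.

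Suppose no level is bad and the agent's creation time is $i'\ne i$. Let $p\ge1$ be least with $\lceil i/2^p\rceil=\lceil i'/2^p\rceil$. At level $p-1$, the two $X^2$ coefficients differ. From time $T_p(i)$ onward, the tokens advance simultaneously. Distinct polynomials can have equal successors only if the keys are equal and the polynomials agree at that key. This is excluded, so the final tokens differ. ∎

### 2) The environment for Theorem 3

If $L$ is below an absolute constant, Theorem 2 applies once $C$ is large enough. So assume that $L$ is large. Choose $B=2^\kappa\in(L/16,L/8]$ and a prime $q\in[8\kappa,16\kappa]$. Put
$$\Lambda=2q^2,\qquad W=B+\kappa+\Lambda,\qquad\sigma=\frac1{4\Lambda},\qquad D=\Big\lfloor\frac{H-R}{\ell+W}\Big\rfloor .$$
For large $L$ we have $W+1\le L/4$. Hence $D\ge1$ and $D\ge H/(8\ell)$. Since $HL\ge\ell N$, it follows that $DB\ge N/128$.

A *label* is a bit together with a level-$\kappa$ token. Such a token has $X^2$ coefficient $1$, so we can number the labels $1,\dots,\Lambda$.

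The environment consists of $G$ disjoint copies of one structure, and the initial state selects a copy uniformly. Each copy has $D$ consecutive rounds of $\ell+W$ layers. The coordinates of $\theta$ are the triples $\alpha=(\text{copy},\text{round},i)$ with $i\in[B]$, so $d=GDB$.

Number the layers of a round from $1$. The learner's move at *time* $\tau\in\{0,\dots,W\}$ is its action in layer $\tau+1$. Nature's move at time $\tau\in[W]$ is the transition in layer $\ell+\tau$. Thus nature's move at time $\tau$ first becomes visible just before the learner's move at time $\tau$.

*Layers $1,\dots,\ell$ are deterministic.*

- At time $0$, the learner chooses a bet in $\{0,1\}$.
- At each time $i\in[B]$, an uncommitted learner either chooses a new bet or *commits*. Committing freezes the standing bet and creates a token. The learner chooses that token's keys.
- At time $B+\kappa+j$, for $j\in[\Lambda]$, any learner may *exit* to an absorbing state of rate
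$$\sigma\big(\Lambda-j+\mathbf 1\{\text{it holds label }j\}\big)\le1/4.$$
- After time $W$, all paths that have not exited merge into one idle state, which continues to layer $\ell+1$.

*In layers $\ell+1,\dots,\ell+W$, actions have no effect.*

- At time $i\in[B]$, the idle state *fires* with probability $1/(2DB)$. Firing creates a token and a bit, and the bit equals $\theta_\alpha$ with probability $(1+\varepsilon)/2$.
- This token receives independent uniform keys.
- At time $B+\kappa+j$, the state with label $j$ tosses a fair coin. It moves to rate $1$ (a win) or rate $0$ (a loss).
- An idle state that has not fired leads to the next round, or to rate $1$ after the last round.

Every node uses its own randomness, so Assumption 1 holds. One copy needs $O(\kappa q^2)=O(\kappa^3)$ states per layer and $q$ actions. For large $C$, we can therefore take $G\ge1$ of order $S/\kappa^3$. Then
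$$d=\Omega(SN/\kappa^3).\tag{12}$$

### 3) Reduction to matching labels

Because the learner's paths merge, nature has a single trajectory through the rounds, and it does not depend on the actions. The record consists of the chosen copy and this trajectory. The trajectory contains at most one firing. If there is one, let $j^*$ be nature's label. Let *match* be the event that the learner holds label $j^*$ just after time $B+\kappa$ of that round.

Define $Q=R\sigma(\Lambda-j^*)$ if nature's coin loses, and $Q=R$ if it wins or is never tossed. We claim that every policy satisfies
$$\mathbb E[\text{return}]\le\mathbb EQ+\tfrac12R\sigma\Pr(\text{match}),\tag{13}$$
with equality if it exits exactly when it first sees a losing coin.

Suppose first that the learner exits before seeing a coin. It earns at most $R/4$, while the conditional mean of $Q$ is at least $R/2$.

Suppose instead that it does not. If there is no losing coin, it earns at most $R=Q$. If the coin loses, an immediate exit earns $Q+R\sigma\mathbf 1\{\text{match}\}$. A later exit, at some $j>j^*$, earns at most $R\sigma(\Lambda-j+1)\le Q$. Never exiting earns $0$.

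The match is determined before the fair coin is visible. This proves (13) and the equality case.

### 4) Applying Lemma 4

Let $C_\alpha$ be the event that nature's trajectory fires at $\alpha$. Its probability lies in $[1/(4d),1/(2d)]$ and does not depend on $\theta$. Flipping $\theta_\alpha$ changes only the law of the bit on $C_\alpha$, so (i) holds.

Let $i$ be the time of $\alpha$. Take as the guess the standing bet just before the firing becomes visible. If the learner has already committed or exited, count the guess as wrong. Up to that moment, the current episode has shown only the copy and the absence of firings. So (ii) holds.

Let $\beta_i$ be the largest probability of a match for an uncommitted learner that sees a firing at time $i$ with the bit opposite to its bet. This number does not depend on $\theta$, and by symmetry it is the same for both bits. Committing at once gives the wrong bit. Committing later gives the wrong creation time. Lemma 2(b) therefore yields
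$$\beta_i\le2\kappa/q\le1/4.$$

Consider a policy that knows $\theta$. It places the bet $\theta_\alpha$ just before each possible firing. If the bit agrees, it commits and copies nature's keys. Otherwise it attains $\beta_i$. It exits exactly upon a losing coin. Given $C_\alpha$, its probability of a match is
$$\frac{1+\varepsilon}2+\frac{1-\varepsilon}2\,\beta_i\ge\frac12 .$$

Now compare an arbitrary learner with this policy, given $C_\alpha$.

- If it is uncommitted with bet $\theta_\alpha$, its probability of a match is no larger.
- If it is uncommitted with the opposite bet, its probability is smaller by at least $\varepsilon(1-\beta_i)\ge3\varepsilon/4$.
- If it has committed or exited, its probability is at most $1/4$ by Lemma 2(b), and so is smaller by at least $1/4$.

Every wrong guess thus loses at least $\varepsilon/4$ in the probability of a match. By (13), condition (iii) holds with
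$$\Delta=\frac{R\sigma\varepsilon}{8}=\frac{R\varepsilon}{32\Lambda}.$$
Finally, Lemma 4, (12) and $\Lambda=O(\kappa^2)$ give
$$\mathcal R^*\ge\frac{KR}{1024\,\Lambda}\min\Big\{1,\sqrt{\frac dK}\Big\}=\Omega\Big(\kappa^{-7/2}\min\{NK,\sqrt{N^3SK}\}\Big).$$
Since $\kappa\le\log_2L$, Theorem 3 follows. ∎
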